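\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tPr}{\widetilde{\mathbb{P}}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Minimax Regret for Non-Episodic\\[1mm] Risk-Sensitive Linear Quadratic Regulator}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study online control of an unknown linear system along a single trajectory of length $T$, when the exponential criterion with risk parameter $\gamma>0$ is applied to the learner's total quadratic cost. For every compact set of stabilizable systems with nonempty interior, we prove that the minimax regret is of order $\sqrt T+\gamma T$ below a threshold $\gamma_c>0$, with constants that are uniform as $\gamma\to0$. Thus any fixed amount of risk aversion rules out sublinear regret. Above $\gamma_c$, every policy has infinite worst-case cost over long enough finite horizons. The threshold is the inverse square of the optimal gain in minimax adaptive control. For convex sets and every $\gamma<\gamma_c$, we determine the limiting regret per step exactly, through a Riccati inequality. If the input matrix is known and $\gamma$ is small, the regret is only $O(\log T)$. To our knowledge, these are the first upper and lower regret bounds for this problem.
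\end{abstract}

\section{Introduction}

A risk-sensitive controller is judged by the fluctuations of its cost as well as by the mean. The basic model with continuous states and actions is the linear exponential-of-quadratic regulator (LEQR) of \citet{jacobson} and \citet{whittle}. It minimizes $\gamma^{-1}\log\E e^{\gamma C_T}$, where $C_T$ is the quadratic cost of a linear Gaussian system over $T$ steps. This paper asks how much such a controller loses by not knowing the system.

The risk-neutral case $\gamma=0$ is well understood. Regret of order $\sqrt T$ is attainable up to logarithmic factors and cannot be improved \citep{abbasi,mania,simchowitz,ziemann}. A known input matrix permits logarithmic or polylogarithmic regret \citep{cassel,jedra}, and \citet{liu} has recently characterized the local boundary between the two regimes. For $\gamma>0$, \citet{xu} obtained $\widetilde O(\log N)$ and $\widetilde O(\sqrt N)$ regret over $N$ episodes of fixed length, with and without an identifiability assumption. They list the non-episodic setting and lower bounds as open problems.

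We address both problems. In the episodic regret, the risk functional is applied to each episode conditionally on the earlier data. On a single trajectory we apply it to the total cost, which is the definition of \citet{xu} with one long episode and an adaptive policy. Errors of learning are then subject to risk aversion themselves, and this changes the answer. Let $\Theta$ be a compact set of stabilizable systems, not necessarily with a common stabilizing gain. Our two main results are the following.

\begin{itemize}
\item There is a threshold $\gamma_c>0$ above which the worst-case cost of every policy becomes infinite. Below it, the minimax regret is of order $\sqrt T+\gamma T$ whenever $\Theta$ has nonempty interior (Theorem~\ref{thm:order}). The square-root law therefore holds up to horizons of order $\gamma^{-2}$ and then gives way to linear regret. If the input matrix is known and $\gamma$ is small, the regret is $O(\log T)$.
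\item If $\Theta$ is convex, the minimax regret divided by $T$ converges for every $\gamma<\gamma_c$, and we give a formula for the limit (Theorem~\ref{thm:exact}). For small $\gamma$ and a small ball $\Theta$, the formula has a closed form to first order (Corollary~\ref{cor}).
\end{itemize}

The linear term has a simple explanation. Two systems at distance $\epsilon$ can behave identically under the optimal feedback of one of them. With exploration noise of variance $\sigma^2$, they are confused for $T$ steps with probability about $e^{-c\sigma^2\epsilon^2T}$. The confusion costs about $\epsilon^2T$, which the criterion weights by $e^{c'\gamma\epsilon^2T}$. Hence $\sigma^2$ must stay of order $\gamma$ forever.

The main technical difficulty is that no event can be discarded. A high-probability analysis says nothing about $\E e^{\gamma C_T}$, and a single bad linear gain, used for a fixed number of steps with any positive probability, can make this expectation infinite. For Theorem~\ref{thm:order} we protect certainty equivalence by a nonlinear policy with finite $\ell_2$ gain, and we estimate the system under an exponentially tilted law. Theorem~\ref{thm:exact} needs more, because near $\gamma_c$ no constant factor may be lost when control passes to the protecting policy. We hand over either at a jump in the scale of the state, or by adding the protecting policy to a saddle-point trajectory, for which the cross terms telescope.

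Several ideas come from earlier work. Perturbations that are invisible in closed loop underlie the lower bounds of \citet{simchowitz} and \citet{ziemann}. Doubling epochs with a fallback controller appear in \citet{cassel} and \citet{simchowitz}. In bandit problems, \citet{fan} showed that algorithms optimized for expected regret have heavy regret tails, and \citet{simchilevi} determined the trade-off between mean and tail. Our linear lower bound reflects the same tension. Our second algorithm follows the approachability principle of \citet{blackwell}, with an exponential potential \citep{cesa} and with updates at return times as in \citet{shimkin}. Its weights resemble the cost-biased likelihood of \citet{kumar} and \citet{campi}.

Finally, for a known system, LEQR breaks down at the optimal $H_\infty$ level \citep{glover,basar}. The deterministic problem with an unknown system is minimax adaptive control \citep{didinsky,vinnicombe,rantzer21,rantzer26}. We show that its optimal gain, over deterministic policies, determines the breakdown point of adaptive LEQR.

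\section{Problem Formulation}

\subsection{The LEQR problem}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad x_0=0,
\]
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$, $\theta=[A\ B]$, and the $w_t$ are i.i.d.\ $\mathcal N(0,I)$. We write $|v|_X^2=v^\top Xv$ for any symmetric $X$, definite or not, and $\|\cdot\|$ for the spectral norm. A policy $\pi$ chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and an independent random seed. Given $M=\diag(Q,R)\succ0$ and $\gamma>0$, let
\[
C_T=\frac12\sum_{t<T}|z_t|_M^2,\qquad
J_T^\pi(\theta)=\frac1\gamma\log\E_\theta^\pi e^{\gamma C_T},\qquad
J_T^\star(\theta)=\inf_\pi J_T^\pi(\theta).
\]
For symmetric $P$ with $\gamma P\prec I$, define
\[
\tP=(I-\gamma P)^{-1}P,\quad
\ell(P)=-\frac1{2\gamma}\log\det(I-\gamma P),\quad
H_\theta(P)=M+\theta^\top\tP\theta-\diag(P,0).
\]
Both $\tP$ and $\ell(P)$ increase with $P$. At $\gamma=0$ we read $\ell(P)=\frac12\tr P$. The Riccati map is given by $|x|^2_{\Ric_\theta(P)}=\min_u|z|^2_{M+\theta^\top\tP\theta}$. Let $P_\theta^{(k)}$ be its $k$-th iterate from $0$. By \citet{jacobson}, as long as the iterates satisfy $\gamma P^{(j)}_\theta\prec I$, the optimal cost from state $x$ with $k$ steps to go is
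\begin{equation}\label{eq:dp}
\tfrac12|x|^2_{P_\theta^{(k)}}+\textstyle\sum_{j<k}\ell(P_\theta^{(j)}).
\end{equation}
For the values of $\gamma$ that we use, $P_\theta^{(k)}$ increases to a fixed point $P_\theta$ (Lemma~\ref{lem:ric}). The optimal average cost is then $\lambda(\theta)=\ell(P_\theta)$. We set
\begin{gather*}
S_\theta=R+B^\top\tP_\theta B,\qquad K_\theta=-S_\theta^{-1}B^\top\tP_\theta A,\qquad N_\theta=[-K_\theta\ \ I],\\
F_\theta=(I-\gamma P_\theta)^{-1}\theta,\qquad \Phi_\theta=(I-\gamma P_\theta)^{-1}(A+BK_\theta).
\end{gather*}
The optimal feedback is $u=K_\theta x$, and $H_\theta(P_\theta)=N_\theta^\top S_\theta N_\theta$.

\subsection{Non-episodic RL in LEQR}

The learner knows $M$, $\gamma$ and a nonempty compact set $\Theta$ of stabilizable systems containing $\theta$. The state is never reset. The worst-case regret and the minimax regret are
\[
\Reg_T(\pi)=\sup_{\theta\in\Theta}\big(J_T^\pi(\theta)-J_T^\star(\theta)\big),\qquad \cR_T=\inf_\pi\Reg_T(\pi).
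\]

\begin{definition}
A deterministic policy $\kappa$ is \emph{$\gamma$-robust} if, for all $\theta\in\Theta$, all $t$ and all sequences $x_0,\dots,x_t$ (with $x_0$ arbitrary), the inputs $u_s=\kappa_s(x_0,\dots,x_s)$ satisfy
\begin{equation}\label{eq:robust}
\gamma\sum_{s\le t}|z_s|_M^2\le|x_0|^2+\sum_{s<t}|x_{s+1}-\theta z_s|^2 .
\end{equation}
We denote by $\gamma_c$ the supremum of the $\gamma$ for which such a policy exists.
\end{definition}

Thus $\gamma_c^{-1/2}$ is the optimal worst-case $\ell_2$ gain from disturbances to $M^{1/2}z$, with $x_0$ counted as the first disturbance. Taking $t=0$ shows that $\gamma_c<\infty$.

\section{The order of the minimax regret}

\subsection{A Certainty-Equivalence Algorithm with Persistent Exploration}

Epoch $k\ge0$ consists of the times $I_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_k=2^k-1$. Given constants $\Lambda_1\le\Lambda_2$, call $t\in I_k$ \emph{nominal} if
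\[
|x_{t_k}|^2\le\Lambda_12^k\qquad\text{and}\qquad\textstyle\sum_{s=t_k}^t|x_s|^2\le\Lambda_22^k .
\]
A \emph{run} is a maximal interval of times that are not nominal. Algorithm~\ref{alg1} uses certainty equivalence at nominal times and a robust policy during runs. Its exploration variance does not tend to zero, and its estimator fits the tilted matrix $F_\theta$ to the data. The constants $\beta,\Lambda_1,\Lambda_2$ are chosen in Appendix~\ref{app:upper} and depend only on $\Theta$ and $M$.

\begin{algorithm}[htbp]
\caption{Certainty equivalence with persistent exploration}\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $\theta_0\in\Theta$, a $(\gamma_c/2)$-robust policy $\kappa$, constants $\beta,\Lambda_1,\Lambda_2$
\FOR{$k=0,1,\dots$}
\STATE Set $\sigma_k^2=\beta\gamma+2^{-k/2}$, or $\sigma_k=0$ if $B$ is known.
\FOR{$t\in I_k$}
\STATE If $t$ is nominal, let $\bar u_t=K_{\theta_k}x_t$.
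\STATE Otherwise let $\bar u_t$ be the output of $\kappa$, started at the beginning of the current run.
\STATE Draw $\xi_t\sim\mathcal N(0,I_m)$, play $u_t=\bar u_t+\sigma_k\xi_t$, and set $\phi_t=(x_t,\xi_t)$.
\ENDFOR
\STATE Choose (measurably) $\theta_{k+1}\in\arg\min_{\theta'\in\Theta}\big\|\sum_{t\in I_k}(x_{t+1}-F_{\theta'}z_t)\phi_t^\top\big\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}\label{thm:order}
Let $\Theta$ be a compact set of stabilizable systems. Then $\gamma_c>0$, and the following hold.
\begin{enumerate}
\item[(i)] For every $\gamma_1<\gamma_c$ there is $C$ such that
\[
\cR_T\le C(\sqrt T+\gamma T)\qquad\text{for all }T\ge1,\ 0<\gamma\le\gamma_1 .
\]
If $\Theta$ has nonempty interior, there are also $c>0$ and $T_0$ such that
\[
\cR_T\ge c(\sqrt T+\gamma T)\qquad\text{for all }T\ge T_0,\ 0<\gamma\le\gamma_1 .
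\]
\item[(ii)] If all systems in $\Theta$ have the same $B$, there are $\gamma_0>0$ and $C$ such that $\cR_T\le C\log T$ for all $T\ge2$ and $0<\gamma\le\gamma_0$.
\item[(iii)] If $\gamma>\gamma_c$, there is $T_0$ such that $\sup_{\theta\in\Theta}J_T^\pi(\theta)=\infty$ for all policies $\pi$ and all $T\ge T_0$.
\end{enumerate}
For small $\gamma$, the upper bounds are attained by Algorithm~\ref{alg1}.
\end{theorem}

The usual online algorithms let their exploration decay and converge to the optimal feedback. Every such algorithm is suboptimal by a factor of order $1/\gamma$ at least.

\begin{proposition}\label{prop:fragile}
Let $\theta$ be an interior point of $\Theta$ with $A\ne0$. There is $c>0$ such that, for all sufficiently small $\gamma$, every policy with $\E_\theta^\pi\sum_{t<T}|u_t-K_\theta x_t|^2=o(T)$ has $\liminf_T\Reg_T(\pi)/T\ge c$.
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:order}}

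The complete proof is in Appendices~\ref{app:pre} and~\ref{app:order}.

\textbf{Step 1:} A change of measure bounds the regret by an exponential moment of $\sum_t|u_t-K_\theta x_t|^2$ under the dynamics $F_\theta$ (Lemma~\ref{lem:tilt}).

\textbf{Step 2:} On every path, each run is charged to unusually large noise or to a recent poor estimate. The quantity $\sigma_k^22^k\|\theta_{k+1}-\theta\|^2$ has an exponential tail. When $\beta$ is large, this tail outweighs the exponential criterion, and epoch $k$ contributes $O(\sigma_k^{-2}+\sigma_k^22^k)$.

\textbf{Step 3:} The lower bounds compare $\theta$ with $\theta\pm\epsilon\Delta N_\theta$, for $\epsilon^2\asymp\gamma$ and for $\epsilon^2\asymp T^{-1/2}$.

\textbf{Step 4:} For $\gamma>\gamma_c$, a disturbance strategy violates \eqref{eq:robust} within a bounded number of steps. Scaling it up makes the exponential moment diverge.

\section{The exact regret per step}

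In this section $\Theta$ is convex and $0<\gamma<\gamma_c$. For a probability measure $\mu$ on $\Theta$, let
\[
\theta_\mu=\int\theta\,d\mu\in\Theta,\qquad V_\mu=\int(\theta-\theta_\mu)^\top(\theta-\theta_\mu)\,d\mu .
\]

\subsection{An Exponential-Weights Algorithm}\label{sec:cycle}

Fix $\gamma'\in(\gamma,\gamma_c)$, a $\gamma'$-robust policy $\kappa$ and a radius $b$. A \emph{cycle of type $\mu$} starts from a state with $|x_0|\le2b$, where time is counted from the start of the cycle. It is specified by gains $K^0,\dots,K^{k-1}$ and a number $\Lambda\ge1$, and has two phases.
\begin{enumerate}
\item Play $u_t=K^{k-1-t}x_t$ for $t<\tau$. Here $\tau$ is the first $t\in\{1,\dots,k\}$ with $|x_t|>\Lambda^t$, an event that we call an \emph{alarm}. If there is no alarm, $\tau=k$.
\item Let $x_s^\circ=0$ after an alarm and $x^\circ_s=\Phi_{\theta_\mu}^sx_k$ otherwise. With $y_s=x_{\tau+s}-x_s^\circ$, play
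\[
u_{\tau+s}=K_{\theta_\mu}x_s^\circ+\kappa_s(y_0,\dots,y_s).
\]
The cycle ends at time $\sigma=\tau+s$ for the first $s\ge0$ with $|y_s|\le b$ and $|x_s^\circ|\le b$.
\end{enumerate}
Algorithm~\ref{alg2} chooses among finitely many types. Its inputs are constructed in Appendix~\ref{app:exact}. We make no claim about its computational cost.

\begin{algorithm}[htbp]
\caption{Exponential weights over cycles}\label{alg2}
\begin{algorithmic}
\STATE {\bf Input:} $\eta>0$, a finite set $\Theta'\subset\Theta$, and Wasserstein balls with centers $\mu_1,\dots,\mu_p$ that cover the probability measures on $\Theta$
\LOOP
\STATE At the current time $t$, set $\nu(\theta)\propto\exp\big(-\frac\eta2\sum_{s<t}|x_{s+1}-\theta z_s|^2-\eta\gamma t\lambda(\theta)\big)$ for $\theta\in\Theta'$.
\STATE Play one cycle of type $\mu_i$, where $i$ is the first index whose ball contains $\nu$.
\ENDLOOP
\end{algorithmic}
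\end{algorithm}

\subsection{The Limiting Regret}

\begin{theorem}\label{thm:exact}
Let $\Theta$ be a compact convex set of stabilizable systems and let $0<\gamma<\gamma_c$. Then
\begin{equation}\label{eq:rho}
\lim_{T\to\infty}\frac{\cR_T}T=\rho:=\max\Big\{\ell(P)-\int\lambda\,d\mu\ :\ P\preceq P_{\theta_\mu},\ \ V_\mu\preceq\gamma H_{\theta_\mu}(P)\Big\},
\end{equation}
where the maximum is over probability measures $\mu$ on $\Theta$ and symmetric matrices $P$. More precisely, $\cR_T\ge\rho T-C\sqrt T$. For every $\varepsilon>0$, Algorithm~\ref{alg2} with suitable inputs has worst-case regret at most $(\rho+\varepsilon)T+C_\varepsilon$ for all $T$.
\end{theorem}

Only $\theta_\mu$, $V_\mu$ and $\int\lambda\,d\mu$ enter \eqref{eq:rho}, so the problem is finite-dimensional. The matrix $P$ may be indefinite. Point masses show that $\rho\ge0$, and the minimax regret is sublinear exactly when $\rho=0$.

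\begin{corollary}\label{cor}
Let $\theta^\circ$ be stabilizable. Let $P^\circ$ be its risk-neutral Riccati solution and $\Sigma^\circ$ the stationary state covariance under its risk-neutral optimal feedback. If $\rho(r,\gamma)$ is the limit \eqref{eq:rho} for the closed ball of radius $r$ around $\theta^\circ$, then
\[
\lim_{r\to0}\ \limsup_{\gamma\to0}\ \Big|\frac{\rho(r,\gamma)}\gamma-\frac m2\big\|P^\circ(\Sigma^\circ-I)P^\circ\big\|\Big|=0 .
\]
\end{corollary}

\subsection{Proof Sketch of Theorem~\ref{thm:exact}}

The complete proof is in Appendix~\ref{app:exact}.

\textbf{Step 1:} Averaging the log-likelihood over $\mu$ gives the LEQR problem for $\theta_\mu$ with the possibly indefinite cost matrix $M-V_\mu/\gamma$. The last constraint in \eqref{eq:rho} is its Riccati inequality. This yields the lower bound once a terminal term is controlled (Lemma~\ref{lem:energy}).

\textbf{Step 2:} For each $\mu$, a decreasing Riccati recursion gives linear gains that perform well in the averaged problem (Lemma~\ref{lem:gains}). These gains may destabilize individual systems in $\Theta$.

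\textbf{Step 3:} The alarm and the second phase make the exponential moments finite for all systems at once. Their cost in the averaged problem does not grow with $k$ (Lemma~\ref{lem:cycle}).

\textbf{Step 4:} Exponential weights turn the guarantees for averages into a guarantee for every $\theta$.

\section{Conclusion and Future Work}

When risk aversion applies to the whole learning process, an unknown linear system carries a permanent cost. We determined the order of the minimax regret, its exact linear coefficient for convex sets, and the risk level at which the cost becomes infinite.

Our results do not cover the critical value $\gamma=\gamma_c$, the exact coefficient for nonconvex sets, or the size of $\cR_T-\rho T$. We also have not studied the different notion of regret that sums the stationary suboptimality of the gains in use. Partially observed systems and other risk measures remain open.

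\appendix

\section{Preliminaries}\label{app:pre}

In Appendices~\ref{app:pre} and~\ref{app:order}, the positive constants $c,C$ may change from line to line. Except in Appendix~\ref{app:inf}, they do not depend on $T$, on the policy, or on $\gamma\in(0,\gamma_1]$. A matrix is \emph{stable} if its spectral radius is less than one. The powers of the matrices in a compact set of stable matrices decay at a uniform geometric rate.

\subsection{Robust Policies and the Riccati Equation}

The first lemma uses switching through a fixed list of gains, an idea found in \citet{fu}.

\begin{lemma}\label{lem:gain}
$\gamma_c>0$.
\end{lemma}

\begin{proof}
By compactness there are gains $K_1,\dots,K_q$ and $\Gamma\ge1$ such that each $\theta\in\Theta$ has a \emph{suitable} gain in the list, meaning one under which
$\sum_{t=s}^{s'}|x_t|^2\le\Gamma(|x_s|^2+\sum_{t=s}^{s'-1}|w_t|^2)$ for all $s\le s'$ and all disturbances. Use the gains in cyclic order. A segment that starts at time $s$ ends, and the next one starts, at the first $s'>s$ with $\sum_{t=s}^{s'}|x_t|^2>2\Gamma|x_s|^2$.

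Fix $\theta$ and a horizon, and put $w_t=x_{t+1}-\theta z_t$. Let $E_i$ be the sum of $|x_t|^2$ over segment $i\ge0$, including both endpoints and cut at the horizon. Let $W_i$ be the sum of $|w_t|^2$ over its transitions. The stopping rule and a one-step bound give $E_i\le C(E_{i-1}+W_i)$, where $E_{-1}=|x_0|^2$. For a completed segment with a suitable gain, $E_i\le E_i/2+\Gamma W_i$, so $E_i\le2\Gamma W_i$. Any $q$ consecutive completed segments include such a segment. Hence
\[
E_i\le C\Big(|x_0|^2\mathbf 1_{\{i<q\}}+\sum_{j=\max(i-q,0)}^iW_j\Big).
\]
Summing over $i$ and using $|u_t|\le C|x_t|$ gives \eqref{eq:robust} for some $\gamma>0$.
\end{proof}

Let $g_\theta(z,y)=|z|_M^2-\gamma^{-1}|y-\theta z|^2$. Completing the square in $y$ gives, for $z=(x,u)$ and $\gamma P\prec I$,
\begin{equation}\label{eq:square}
g_\theta(z,y)+|y|_P^2-|x|_P^2=|z|^2_{H_\theta(P)}-\gamma^{-1}\big|y-(I-\gamma P)^{-1}\theta z\big|^2_{I-\gamma P}.
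\end{equation}
For $P=P_\theta$, the right side is $|u-K_\theta x|^2_{S_\theta}-\gamma^{-1}|y-F_\theta z|^2_{I-\gamma P_\theta}$.

We use the state-feedback $H_\infty$ theorem in the following form; see \citet[Chapter 3]{basar} and \citet[Appendix B]{green}. Suppose that $M\succ0$ and that some causal policy for the known system $\theta$ has $\ell_2$ gain from $w$ to $M^{1/2}z$ strictly below $\gamma^{-1/2}$. Then $P_\theta^{(k)}$ increases to a fixed point $P_\theta$ of $\Ric_\theta$ with $\gamma P_\theta\prec I$, and this is the unique fixed point for which $\Phi_\theta$ is stable. For $\gamma=0$ the same conclusion holds for every stabilizable system.

\begin{lemma}\label{lem:ric}
Let $\gamma_1<\gamma_c$. On $\Theta\times[0,\gamma_1]$, the matrix $P_\theta$ exists and $\Phi_\theta$ is stable. The map $(\theta,\gamma)\mapsto P_\theta$ extends smoothly to a neighborhood of this set. The derivative of $\Ric_\theta$ at $P_\theta$ is $X\mapsto\Phi_\theta^\top X\Phi_\theta$. Moreover,
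\[
\|P_\theta-P_\theta^{(k)}\|\le Ce^{-ck},\qquad T\lambda(\theta)-C\le J_T^\star(\theta)\le T\lambda(\theta).
\]
\end{lemma}

\begin{proof}
A $\gamma'$-robust policy with $\gamma'>\gamma_1$ verifies the hypothesis of the theorem just quoted. The derivative follows from the envelope theorem and $d\tP=(I-\gamma P)^{-1}(dP)(I-\gamma P)^{-1}$. Since it is a stable linear map, the implicit function theorem and uniqueness give smoothness. Dini's theorem gives uniform convergence of $P^{(k)}_\theta$. A fixed power of $\Ric_\theta$ is a contraction on a ball of uniform radius around $P_\theta$, so the convergence is geometric. The last claim follows from \eqref{eq:dp}.
\end{proof}

In particular, $K_\theta$ and $\lambda$ are Lipschitz on $\Theta$. Since $F_\theta=\theta+\gamma\tP_\theta\theta$, we also have
\begin{equation}\label{eq:F}
\|F_\theta-\theta\|\le C\gamma,\qquad\|F_{\theta'}-F_\theta-(\theta'-\theta)\|\le C\gamma\|\theta'-\theta\|.
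\end{equation}

\subsection{Change of Measure}

Let $dm_t=(2\pi)^{-nt/2}dx_1\cdots dx_t$. Conditionally on the seed,
\begin{equation}\label{eq:integral}
\E_\theta^\pi e^{\gamma C_T}=\int\exp\Big(\frac\gamma2\sum_{t<T}g_\theta(z_t,x_{t+1})\Big)dm_T .
\end{equation}
Let $\tPr_{\theta,P}$ be the law obtained by running $\pi$ on the system
\[
x_{t+1}=(I-\gamma P)^{-1}\theta z_t+r_t,\qquad r_t\ \text{i.i.d. }\mathcal N\big(0,(I-\gamma P)^{-1}\big).
\]
We omit $P$ from the notation when $P=P_\theta$.

\begin{lemma}\label{lem:tilt}
Let $\gamma<\gamma_c$ and $\theta\in\Theta$.

(a) $J_T^\pi(\theta)\le T\lambda(\theta)+\gamma^{-1}\log\tE_\theta\exp\big(\frac\gamma2\sum_{t<T}|u_t-K_\theta x_t|^2_{S_\theta}\big)$.

(b) Suppose $\Reg_T(\pi)<\infty$. Let $\mu$ be a probability measure on $\Theta$ with mean $\theta$, let $\gamma P\prec I$, and put $\bar P^{(k)}=\int P_{\theta'}^{(k)}\mu(d\theta')$. Then for $t<T$ the vectors $z_0,\dots,z_t$ are square integrable under $\tPr_{\theta,P}$, and
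\[
\Reg_T(\pi)+T\int\lambda\,d\mu\ \ge\ t\,\ell(P)+\frac12\tE_{\theta,P}\Big[\sum_{s<t}|z_s|^2_{H_\theta(P)-V_\mu/\gamma}+|x_t|^2_{\bar P^{(T-t)}-P}\Big].
\]
\end{lemma}

\begin{proof}
(a) Insert \eqref{eq:square} with $P=P_\theta$ into \eqref{eq:integral}, and drop the term $-|x_T|^2_{P_\theta}$.

(b) We use the entropy inequality $\E_{\mathbb Q}\Psi\le\log\E_{\mathbb P}e^\Psi+\mathrm{KL}(\mathbb Q\|\mathbb P)$ for $\Psi\ge0$. Fix $\theta'\in\Theta$. On the seed and $x_1,\dots,x_t$, the divergence of $\tPr_{\theta,P}$ from the true law under $\theta'$ is
\[
\frac12\sum_{s<t}\Big(\tE_{\theta,P}|x_{s+1}-\theta'z_s|^2-n-2\gamma\ell(P)\Big).
\]
It is finite if $z_0,\dots,z_{t-1}$ are square integrable. Taking $\Psi=\frac\gamma2|z_t|_M^2\le\gamma C_T$ then shows that $z_t$ is square integrable, so induction applies.

Now take $\Psi=\gamma C_t+\frac\gamma2|x_t|^2_{P_{\theta'}^{(T-t)}}$. By \eqref{eq:dp}, $\E_{\theta'}e^\Psi\le\E_{\theta'}e^{\gamma C_T}$. Hence
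\[
\Reg_T(\pi)+T\lambda(\theta')\ge J_T^\pi(\theta')\ge t\,\ell(P)+\frac{tn}{2\gamma}+\frac12\tE_{\theta,P}\Big[\sum_{s<t}g_{\theta'}(z_s,x_{s+1})+|x_t|^2_{P^{(T-t)}_{\theta'}}\Big].
\]
Average over $\mu$, using
\begin{equation}\label{eq:avg}
\textstyle\int g_{\theta'}(z,y)\,\mu(d\theta')=g_\theta(z,y)-\gamma^{-1}|z|^2_{V_\mu}.
\end{equation}
The claim follows from \eqref{eq:square} and $\tE_{\theta,P}|r_s|^2_{I-\gamma P}=n$.
\end{proof}

Under $\tPr_\theta$ the noise covariance is at least $I$. For a unit vector $e$, each event $|e^\top x_{s+1}|\ge1/2$ therefore has conditional probability at least $1/2$. By Azuma's inequality, for any interval of $N$ times, conditionally on the history at its start,
\begin{equation}\label{eq:ball}
\textstyle\tPr_\theta\big(\sum_s(e^\top x_s)^2<N/32\big)\le Ce^{-cN}.
\end{equation}

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\subsection{Regret Analysis of Algorithm~\ref{alg1}}\label{app:upper}

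Fix $\theta\in\Theta$ and work under $\tPr_\theta$. Let $\gamma\le\gamma_0$, where $\gamma_0$ is small and $\beta\gamma_0\le1$. Then $\sigma_k^2\le2$, and the constants below do not depend on $\beta$ until the last step. We choose $\beta$ after these constants, and $\gamma_0$ last.

\paragraph{A pathwise bound.}
Let $W_k=\sum_{t<t_{k+1}}(|r_t|^2+|\xi_t|^2)$, and choose $\Gamma$ such that $\tPr_\theta(W_k>\Gamma2^k)\le e^{-2^k}$ for all $k$. Time $0$ is nominal. Say that a run \emph{originates} in epoch $j$ if the nominal time just before it lies in $I_j$. The nominal times form an initial segment of each epoch, so at most one run originates in each epoch. There are $r_0>0$, $k_0$ and $C_0\ge1$, independent of $\Lambda_1,\Lambda_2$, with the following two properties.

\begin{itemize}
\item[(S1)] Suppose that $\|\theta_k-\theta\|\le r_0$, that $t\le t_{k+1}$, and that $t_k,\dots,t-1$ are nominal. Then $\sum_{s=t_k}^t|x_s|^2\le C_0(|x_{t_k}|^2+W_k)$. If also $t=t_{k+1}$ and $k\ge k_0$, then $|x_t|^2\le|x_{t_k}|^2+C_0W_k$.
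\item[(S2)] If $t$ belongs to a run that starts at time $s$ and originates in epoch $j$, then
\[
\textstyle\sum_{i=s}^t|z_i|^2\le C_0\big(\Lambda_22^j+\sum_{i=s-1}^t(|r_i|^2+|\xi_i|^2)\big).
\]
\end{itemize}

Property (S1) holds because the closed-loop matrix is within $Cr_0$ of $\Phi_\theta$. For (S2), the disturbance seen by $\kappa$ at a time $i\in I_k$ is $r_i+\sigma_kB\xi_i+(F_\theta-\theta)z_i$. Apply \eqref{eq:robust}, absorb the last term using \eqref{eq:F} and the smallness of $\gamma_0$, and bound $x_s$ using $|x_{s-1}|^2\le\Lambda_22^j$.

Set $\Lambda_1=2C_0\Gamma$ and $\Lambda_2=C_0(\Lambda_1+\Gamma)$. Let $k_*$ be the least integer $\ge k_0$ such that $W_k\le\Gamma2^k$ for all $k\ge k_*$, and put $Z=2^{k_*}$. The choice of $\Gamma$ gives $\tE_\theta e^{Z/4}\le C$. Summing (S2) over runs and adding the nominal times, we obtain
\begin{equation}\label{eq:total}
\textstyle\sum_{t<t_{k+1}}(|z_t|^2+|\xi_t|^2)\le C_12^k\qquad\text{for all }k\ge k_* .
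\end{equation}

Call epoch $j$ \emph{bad} if $j<k_*$ or $\|\theta_j-\theta\|>r_0$. If epoch $j$ is not bad and $t_j$ is nominal, then (S1) shows inductively that all of $t_j,\dots,t_{j+1}$ are nominal. So runs originate only in bad epochs.

Suppose that an epoch $k\ge k_*$ meets a run. Either a run originates in epoch $k$, or $t_k$ belongs to a run originating in some epoch $j<k$. In the second case (S2) gives
\[
\Lambda_12^k<|x_{t_k}|^2\le C_0(\Lambda_22^j+\Gamma2^k),
\]
so $2^k\le C2^j$. In both cases there is a bad epoch $j$ with $k-C\le j\le k$.

We now bound the sum of $|u_t-K_\theta x_t|^2$ using \eqref{eq:total}. The epochs up to $k_*$ contribute at most $CZ$. A later epoch $k$ that meets a run contributes at most $C2^k$, which we charge to the bad epoch just found. Any other epoch contributes at most $C2^k\|\theta_k-\theta\|^2+2\sigma_k^2\sum_{I_k}|\xi_t|^2$. Let $\bar k$ be the epoch containing $T-1$, so that $2^{\bar k}\le T$. Then
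\begin{equation}\label{eq:path}
\sum_{t<T}|u_t-K_\theta x_t|^2\le C\Big(Z+\sum_{k<\bar k}\frac{U_k}{s_k}+\sum_{k\le\bar k}\sigma_k^2\sum_{t\in I_k}|\xi_t|^2\Big),
\qquad U_k=\mathbf 1_{\mathcal A_k}s_k2^k\|\theta_{k+1}-\theta\|^2 .
\end{equation}
Here $\mathcal A_k=\{\sum_{I_k}(|z_t|^2+|\xi_t|^2)\le C_12^k\}$, and $s_k=\sigma_k^2$, except that $s_k=1$ when $B$ is known.

\paragraph{The estimation error.}
Condition on the history at time $t_k$ and let $N=2^k$. With all sums over $I_k$, write
\[
\frac1N\sum z_t\phi_t^\top=\mathcal T+e_1,\qquad
\mathcal T=\begin{bmatrix}X&0\\X'&\sigma_kI\end{bmatrix},\qquad
e_2=\frac1N\sum r_t\phi_t^\top,
\]
where $X=N^{-1}\sum x_tx_t^\top$ and $X'=N^{-1}\sum u_tx_t^\top$. The nonzero blocks of $Ne_1$ are $\sum x_t\xi_t^\top$ and $\sum\bar u_t\xi_t^\top+\sigma_k\sum(\xi_t\xi_t^\top-I)$. Bernstein's inequality applies to the last sum. The entries of the other sums, and those of $Ne_2$, are martingales with conditionally Gaussian increments, whose total conditional variance is at most $CN$ on $\mathcal A_k$. The exponential supermartingale bound therefore gives
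\[
\tPr_\theta\big(\mathcal A_k,\ N(\|e_1\|+\|e_2\|)^2>y\big)\le Ce^{-cy},\qquad0\le y\le N.
\]
On $\mathcal A_k$ we have $\|X\|,\|X'\|\le C_1$. Applying \eqref{eq:ball} on a fixed finite net of the sphere shows that $\tPr_\theta(\mathcal A_k,\ X\not\succeq I/64)\le Ce^{-cN}$.

The definition of $\theta_{k+1}$ gives $\|(F_{\theta_{k+1}}-F_\theta)(\mathcal T+e_1)\|\le2\|e_2\|$. Hence
\[
\|(F_{\theta_{k+1}}-F_\theta)\mathcal T\|\le C(\|e_1\|+\|e_2\|).
\]
On $\mathcal A_k\cap\{X\succeq I/64\}$ the left side is at least $c\sqrt{s_k}\,\|\theta_{k+1}-\theta\|$. For unknown $B$, this follows from $\|\mathcal T^{-1}\|\le C/\sigma_k$ and \eqref{eq:F}. For known $B$, it follows from $\|(\theta_{k+1}-\theta)\mathcal T\|\ge\|\theta_{k+1}-\theta\|/64$ and \eqref{eq:F}. Since also $U_k\le CN$, the conditional probability of $U_k>y$ is at most $Ce^{-cy}$ for all $y\ge0$. Thus there is $c_1>0$ with
\begin{equation}\label{eq:mgf}
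\tE_\theta\big[e^{\alpha U_k}\mid\text{history at }t_k\big]\le e^{C\alpha},\qquad0\le\alpha\le c_1 .
\end{equation}

\paragraph{Conclusion.}
Insert \eqref{eq:path} into Lemma~\ref{lem:tilt}(a), and separate the three terms by H\"older's inequality. The coefficient of $U_k$ in the exponent is $C\gamma/s_k$. It is at most $c_1$ if $\beta$ is large and $\gamma_0$ is small. Apply \eqref{eq:mgf} successively, Jensen's inequality to the term in $Z$, and the Gaussian moment formula to the term in $\xi$. Together with Lemma~\ref{lem:ric}, this gives
\[
J_T^\pi(\theta)-J_T^\star(\theta)\le C\Big(1+\sum_{k\le\bar k}\big(s_k^{-1}+\sigma_k^22^k\big)\Big).
\]
This is $O(\sqrt T+\gamma T)$ in general and $O(\log T)$ for known $B$.

For $\gamma_0<\gamma\le\gamma_1$, use a $\gamma'$-robust policy with $\gamma'>\gamma_1$. It has $C_T\le\sum_{t<T}|w_t|^2/(2\gamma')$, so $J_T^\pi\le-\frac{nT}{2\gamma}\log(1-\gamma/\gamma')\le C\gamma T$. This proves the upper bound in (i), and (ii).\qed

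\subsection{The Lower Bound}

Let $L_\theta=A+BK_\theta$ and
\[
\Sigma_\theta=\sum_{j\ge0}\Phi_\theta^j(I-\gamma P_\theta)^{-1}(\Phi_\theta^j)^\top\succeq I,\qquad
\Omega_\theta=\tP_\theta L_\theta\Sigma_\theta L_\theta^\top\tP_\theta .
\]

\begin{lemma}\label{lem:expand}
Let $\theta_\epsilon=\theta+\epsilon\Delta N_\theta$, where $\Delta\in\mathbb R^{n\times m}$ and $\|\Delta\|\le1$. Uniformly in $\theta\in\Theta$, $\Delta$ and $\gamma\le\gamma_1$,
\begin{gather*}
P_{\theta_\epsilon}=P_\theta+O(\epsilon^2),\qquad K_{\theta_\epsilon}=K_\theta-\epsilon S_\theta^{-1}\Delta^\top\tP_\theta L_\theta+O(\epsilon^2),\\
\lambda(\theta_\epsilon)=\lambda(\theta)-\tfrac12\epsilon^2\tr(S_\theta^{-1}\Delta^\top\Omega_\theta\Delta)+O(|\epsilon|^3).
\end{gather*}
\end{lemma}

\begin{proof}
Drop the subscript $\theta$ and put $v=u-Kx$. Then $\theta_\epsilon z=Lx+Bv+\epsilon\Delta v$, so
\[
|z|^2_{H_{\theta_\epsilon}(P)}=|v|_S^2+2\epsilon v^\top\Delta^\top\tP(Lx+Bv)+\epsilon^2|\Delta v|^2_{\tP}.
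\]
The minimizer is $v=-\epsilon S^{-1}\Delta^\top\tP Lx+O(\epsilon^2|x|)$. Thus $\Ric_{\theta_\epsilon}(P)=P-\epsilon^2X+O(|\epsilon|^3)$, where $X=L^\top\tP\Delta S^{-1}\Delta^\top\tP L$. By Lemma~\ref{lem:ric},
$P_{\theta_\epsilon}=P-\epsilon^2\sum_j(\Phi^j)^\top X\Phi^j+O(|\epsilon|^3)$. The claims follow, using $d\ell=\frac12\tr((I-\gamma P)^{-1}dP)$ for the last one.
\end{proof}

Fix an interior point $\theta$ of $\Theta$ with $A\ne0$. Since $RK_\theta=-B^\top\tP_\theta L_\theta$, the equality $L_\theta=0$ would force $K_\theta=0$ and $A=0$. Hence $\|\tP_\theta L_\theta\|\ge c$ for all $\gamma\in[0,\gamma_1]$. Choose $\Delta$ of norm one with $\|\Delta^\top\tP_\theta L_\theta\|=\|\tP_\theta L_\theta\|$. For small $|\epsilon|$ we have $\theta_\epsilon\in\Theta$ and
\begin{equation}\label{eq:gap}
\lambda(\theta)-\lambda(\theta_\epsilon)\ge c\epsilon^2,\qquad\|K_{\theta_\epsilon}-K_\theta\|\ge c|\epsilon| .
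\end{equation}

Let $\pi$ have finite regret, and let $t=T-k$ for a large constant $k$. Put $\mathcal L(\theta')=\sum_{s<t}|u_s-K_{\theta'}x_s|^2$. Stability of $\Phi_{\theta'}$ gives
\begin{equation}\label{eq:state}
\tE_{\theta'}|x_t|^2\le C\big(1+\tE_{\theta'}\mathcal L(\theta')\big),\qquad
\tE_{\theta'}\textstyle\sum_{s<t}|z_s|^2\le C\big(T+\tE_{\theta'}\mathcal L(\theta')\big).
\end{equation}

\paragraph{The linear term.}
Apply Lemma~\ref{lem:tilt}(b) with $P=P_\theta$ and $\mu$ uniform on $\{\theta_\epsilon,\theta_{-\epsilon}\}$, where $\epsilon^2=c_0\gamma$. For small $c_0$,
$V_\mu/\gamma=c_0N_\theta^\top\Delta^\top\Delta N_\theta\preceq\frac12H_\theta(P_\theta)$.
Also $\|\bar P^{(k)}-P_\theta\|\le C(c_0+e^{-ck})$. For small $c_0$ and large $k$, \eqref{eq:state} lets us absorb the terminal term into the sum, up to a constant. By \eqref{eq:gap},
\begin{equation}\label{eq:lin}
\Reg_T(\pi)\ge c\gamma T-C .
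\end{equation}
The same argument with a point mass gives
\begin{equation}\label{eq:loss}
\Reg_T(\pi)\ge c\,\tE_{\theta'}\mathcal L(\theta')-C\qquad\text{for all }\theta'\in\Theta .
\end{equation}

\paragraph{The square-root term.}
Now let $\epsilon^2=\delta T^{-1/2}$. Suppose that $\Reg_T(\pi)\le\alpha\sqrt T$, where $0<\alpha\le\delta\le1$ and $T$ is large. By \eqref{eq:loss}, $\tE_\theta\mathcal L(\theta)\le C\alpha\sqrt T$. By Lemma~\ref{lem:expand},
\[
F_{\theta_\epsilon}-F_\theta=\epsilon(I-\gamma P_\theta)^{-1}\Delta N_\theta+O(\epsilon^2),
\]
and the two tilted noise covariances differ by $O(\epsilon^2)$. So by \eqref{eq:state}, the divergence of $\tPr_\theta$ from $\tPr_{\theta_\epsilon}$ up to time $t$ is at most $C(\epsilon^2\alpha\sqrt T+\epsilon^4T)\le C\delta^2$. Fix $\delta$ so that, by Pinsker's inequality, their total variation distance is at most $1/4$.

By Markov's inequality, \eqref{eq:ball} and \eqref{eq:gap}, the event
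\[
\mathcal L(\theta)\le C\alpha\sqrt T,\qquad\textstyle\sum_{s<t}|(K_{\theta_\epsilon}-K_\theta)x_s|^2\ge c\delta\sqrt T
\]
has probability at least $3/4$ under $\tPr_\theta$, and hence at least $1/2$ under $\tPr_{\theta_\epsilon}$. On this event, $\mathcal L(\theta_\epsilon)\ge(c\delta/2-C\alpha)\sqrt T$. For small $\alpha$ and large $T$ this contradicts \eqref{eq:loss} at $\theta_\epsilon$. Thus $\cR_T\ge\alpha\sqrt T$ for $T\ge T_0$. Averaging this bound with \eqref{eq:lin} completes the proof of (i).\qed

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Fix a small $\epsilon>0$ in \eqref{eq:gap}. The divergence of the true law under $\theta$ from that under $\theta_\epsilon$ is $\frac12\epsilon^2\E_\theta\sum_{t<T}|\Delta(u_t-K_\theta x_t)|^2=o(T)$. The entropy inequality gives $J_T^\pi(\theta_\epsilon)\ge\E_\theta C_T-o(T)$. Next, $\E_\theta C_T$ is at least the optimal risk-neutral cost, which by Lemma~\ref{lem:ric} is at least $T(\lambda(\theta)-C\gamma)-C$. So the regret at $\theta_\epsilon$ is at least $(c\epsilon^2-C\gamma)T-o(T)$.
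\end{proof}

\subsection{Infinite Cost above the Threshold}\label{app:inf}

Fix $\gamma_c<\gamma'<\gamma''<\gamma$. Call a history $h=(z_0,\dots,z_t)$ \emph{safe} if it satisfies \eqref{eq:robust} with $\gamma'$ for all $\theta\in\Theta$. The empty history is safe. Let $\mathcal W_0$ be the set of safe histories, and let
\[
\mathcal W_{j+1}=\{h\in\mathcal W_0:\text{ for every }x\text{ there is }u\text{ with }(h,(x,u))\in\mathcal W_j\}.
\]
Safety bounds $u$ locally uniformly in $(h,x)$. By induction, the sets $\mathcal W_j$ are decreasing and closed, and so are the sets $\{(h,x):(h,(x,u))\in\mathcal W_j\text{ for some }u\}$.

Suppose that the empty history lies in $\mathcal W_\infty=\bigcap_j\mathcal W_j$. For $h\in\mathcal W_\infty$ and any $x$, the set of $u$ with $(h,(x,u))\in\mathcal W_\infty$ is a decreasing intersection of nonempty compact sets, so it is nonempty and compact. Its lexicographic minimum is a Borel function of $(h,x)$ and defines a $\gamma'$-robust policy. This contradicts $\gamma'>\gamma_c$. So the empty history lies outside some $\mathcal W_k$.

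If $h$ is safe and $h\notin\mathcal W_j$, the set of $x$ such that $(h,(x,u))\notin\mathcal W_{j-1}$ for all $u$ is open and nonempty. Choose its first point in an enumeration of the nonzero rational vectors. This defines a Borel strategy $\hat x_0\neq0$, $\hat x_i=\hat x_i(\hat u_0,\dots,\hat u_{i-1})$, which produces an unsafe history $(\hat z_0,\dots,\hat z_\tau)$ at some first time $\tau<k$, whatever the inputs.

Let $\omega^2=\sum_{i\le\tau}|\hat z_i|_M^2\ge|\hat x_0|_Q^2>0$. Fix a sufficiently fine finite net $\Theta'$ of $\Theta$. By the triangle inequality, each such history has some $\theta\in\Theta'$ with
\[
|\hat x_0|^2+\textstyle\sum_{i<\tau}|\hat x_{i+1}-\theta\hat z_i|^2\le\gamma''\omega^2 .
\]

Now fix a policy, its seed, and a large $s$. Consider the paths $x_{i+1}=s\hat x_i+e_i$ for $i\le\tau$, where $|e_i|\le1$ and the strategy receives the inputs $\hat u_i=u_{i+1}/s$. Along such a path, for the $\theta\in\Theta'$ above,
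\[
\gamma\sum_{t=1}^{\tau+1}|z_t|_M^2-\sum_{t=0}^\tau|x_{t+1}-\theta z_t|^2\ge\gamma(s\omega-C)^2-(\sqrt{\gamma''}s\omega+C)^2\ge cs^2,
\]
with constants independent of $s$ and of the $e_i$. The change of variables from $(e_i)$ to $(x_{i+1})$ consists of successive translations, so it preserves Lebesgue measure. There are finitely many pairs $(\tau,\theta)$, so one of them occurs on a set of paths of measure at least $c$. For $T\ge k+1$ it follows that
$\sum_{\theta\in\Theta'}\E_\theta[e^{\gamma C_T}\mid\text{seed}]\ge ce^{cs^2}$.
Letting $s\to\infty$ and integrating over the seed proves (iii).\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Constants may now depend on $\gamma$, except in Appendix~\ref{app:cor}. The maximum in \eqref{eq:rho} is attained. Indeed, we may restrict to $\ell(P)\ge0$, which together with $P\preceq P_{\theta_\mu}$ bounds $P$. The remaining feasible set is compact and the objective is continuous.

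\subsection{The Lower Bound}

\begin{lemma}\label{lem:energy}
Let $\theta\in\Theta$, and suppose that $D=P_\theta-P\succeq0$ and $H=H_\theta(P)\succeq0$. There is $C_2$ such that, for all $t$ and all sequences with $x_0=0$ and $x_{s+1}=(I-\gamma P)^{-1}\theta z_s+r_s$,
\[
\sum_{s\le t}|x_s|^2\le C_2\Big(\sum_{s<t}\big(|z_s|_H^2+|r_s|^2\big)+|x_t|_D^2\Big).
\]
\end{lemma}

\begin{proof}
Use the coordinates $x$, $v=u-K_\theta x$ and $r^\circ=y-F_\theta z$. Then $y=\Phi_\theta x+B'v+r^\circ$, where $B'=(I-\gamma P_\theta)^{-1}B$. Comparing \eqref{eq:square} for $P$ and for $P_\theta$ gives the identity
\[
|z|_H^2-\gamma^{-1}|y-(I-\gamma P)^{-1}\theta z|^2_{I-\gamma P}=|v|^2_{S_\theta}-\gamma^{-1}|r^\circ|^2_{I-\gamma P_\theta}-|y|_D^2+|x|_D^2 .
\]
Differentiate it in $(x,v,r^\circ)$ at the point $(z,y)=(z_s,x_{s+1})$. With $p_s=Dx_s$ and $e_s=|Hz_s|+|r_s|$, we get
\[
|p_s-\Phi_\theta^\top p_{s+1}|+|S_\theta v_s-B'^\top p_{s+1}|+|\gamma^{-1}(I-\gamma P_\theta)r_s^\circ+p_{s+1}|\le Ce_s .
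\]
The first term defines a stable backward recursion, so $\sum_{s\le t}|p_s|^2\le C(|p_t|^2+\sum_{s<t}e_s^2)$. The other two terms give the same bound for $\sum_{s<t}(|v_s|^2+|r_s^\circ|^2)$. The stable forward recursion for $x_s$ then gives it for $\sum_{s\le t}|x_s|^2$. Finally, $|Hz|^2\le\|H\||z|_H^2$ and $|Dx|^2\le\|D\||x|_D^2$.
\end{proof}

Let $(\mu,P)$ be a maximizer in \eqref{eq:rho}, let $\theta=\theta_\mu$, and write $\tE=\tE_{\theta,P}$. We may assume that $\Reg_T(\pi)\le\rho T$ and that $T$ is large. Fix $k\ge1$ with $\|P_\theta-P_\theta^{(k)}\|\le1/(2C_2)$, and let $t'=T-k$. Lemma~\ref{lem:tilt}(b), applied to the point mass at $\theta$, gives
\[
\tE\Big[\sum_{s<t'}|z_s|_H^2+|x_{t'}|_D^2\Big]\le CT+\frac1{2C_2}\tE|x_{t'}|^2 .
\]
By Lemma~\ref{lem:energy}, $\sum_{s\le t'}\tE|x_s|^2\le CT$. So some $t\in[t'-\sqrt T,t']$ has $\tE|x_t|^2\le C\sqrt T$. Apply Lemma~\ref{lem:tilt}(b) to $\mu$ at this $t$. Since $H-V_\mu/\gamma\succeq0$,
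\[
\Reg_T(\pi)\ge t\,\ell(P)-T\textstyle\int\lambda\,d\mu-C\sqrt T\ge\rho T-C\sqrt T .
\]

\subsection{Linear Gains for the Averaged Problem}

Fix $\varepsilon>0$ and let $f=\lambda+\rho+\varepsilon\ge0$. Fix $\mu$, and write $\theta=\theta_\mu$ and $\bar f=\int f\,d\mu$. Let $X$ solve $X=I+\Phi_\theta^\top X\Phi_\theta$, and put $P^0=P_\theta+\delta X$. By Lemma~\ref{lem:ric}, $\Ric_\theta(P^0)=P^0-\delta I+O(\delta^2)$. We fix $\delta>0$ so small that $\gamma P^0\prec I$, that $\Ric_\theta(P^0)\preceq P^0$, and that the iterates of $\Ric_\theta$ from $P^0$ converge to $P_\theta$. Given gains $K^j$, define
\[
\mathcal G^j=M-V_\mu/\gamma+\theta^\top\tP^j\theta,\qquad|x|^2_{P^{j+1}}=|(x,K^jx)|^2_{\mathcal G^j}.
\]

\begin{lemma}\label{lem:gains}
For every $N>0$ there are $k\ge1$ and gains $K^0,\dots,K^{k-1}$ such that $P^j\preceq P^0$ for all $j\le k$, and $\sum_{j<k}(\ell(P^j)-\bar f)\le-N$.
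\end{lemma}

\begin{proof}
As long as $\inf_u|(x,u)|^2_{\mathcal G^j}$ is finite for all $x$, it is attained by a linear gain, which we take as $K^j$. By monotonicity, $P^{j+1}\preceq P^j$ and $P^j\preceq\Ric_\theta^j(P^0)$.

Suppose that this continues forever. If the $P^j$ are unbounded, then $\ell(P^j)\to-\infty$. Otherwise they converge to some $P\preceq P_\theta$. Passing to the limit in $\mathcal G^j\succeq\diag(P^{j+1},0)$ shows that $(\mu,P)$ is feasible in \eqref{eq:rho}, so $\ell(P)\le\bar f-\varepsilon$. In both cases a large $k$ works.

Suppose instead that the infimum is $-\infty$ for some $x$ at step $j$. Let $K'$ be the minimizing gain in $\Ric_\theta(P^0)$. Since $P^j\preceq P^0$, we can write
\[
|(x,K'x+v)|^2_{\mathcal G^j}=|x|^2_{P'}+2v^\top Wx+|v|^2_{S'}\qquad\text{with }P'\preceq P^0 .
\]
Unboundedness gives a vector $e$ such that either $|e|_{S'}^2<0$, or $|e|^2_{S'}=0$ and $W^\top e\ne0$. Let $h=W^\top e$ if this is nonzero, and let $h$ be any unit vector otherwise. For $K^j=K'-s\,eh^\top$ with $s\ge1$, we get $P^{j+1}\preceq P^0-cs\,hh^\top$. Thus $\ell(P^{j+1})\to-\infty$ as $s\to\infty$. Take $s$ large, $K^{j+1}=K'$ and $k=j+2$.
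\end{proof}

\subsection{Analysis of One Cycle}

For a sequence $(y_i)$, write $\zeta_i=(y_i,\kappa_i(y_0,\dots,y_i))$. Since $\kappa$ is $\gamma'$-robust with $\gamma'>\gamma$, there is $a>0$ such that
\begin{equation}\label{eq:margin}
\sum_{i<s}g_{\theta'}(\zeta_i,y_{i+1})\le\gamma^{-1}|y_0|^2-4a\sum_{i\le s}|\zeta_i|^2\qquad\text{for all }\theta'\in\Theta\text{ and }s\ge0 .
\end{equation}
Choose $b\ge1$ with $(2\pi)^{-n/2}\int_{|y|>b}e^{-\gamma a|y|^2/2}dy\le1/4$. This radius does not depend on $\mu$. Summing a geometric series gives, for every integer $s_0\ge0$,
\begin{equation}\label{eq:count}
\sum_{s\ge0}2^s\int\exp\Big(-\frac{\gamma a}2\sum_{i=1}^s|y_i|^2\Big)\mathbf 1\{|y_i|>b\text{ for }s_0<i<s\}\,dm_s(y)\le C^{s_0+1}.
\end{equation}

Along any path, define the additive functionals
\[
G_t(\theta')=\frac\gamma2\sum_{s<t}g_{\theta'}(z_s,x_{s+1})-\gamma tf(\theta'),\qquad Y_t=\sum_{s<t}\big(1+|z_s|^2+|x_{s+1}|^2\big),
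\]
and let $G_t^*=\max_\Theta G_t$. The function $G_t$ is $CY_t$-Lipschitz on $\Theta$. For a cycle with end time $\sigma$ and a nonnegative functional $\Psi_t$ of the path up to time $t$, put
\[
\langle\Psi\rangle_\sigma=\sum_{t\ge1}\int_{\{\sigma=t\}}\Psi_t\,dm_t,\qquad
\langle\Psi\rangle_{\le\sigma}=\sum_{t\ge1}\int_{\{\sigma\ge t\}}\Psi_t\,dm_t .
\]

\begin{lemma}\label{lem:cycle}
For every $\mu$ there are a cycle of type $\mu$ and constants $\delta_\mu,C_\mu>0$ such that, for all starting states with $|x_0|\le2b$,
\[
\big\langle e^{\int G\,d\mu}\big\rangle_\sigma\le\tfrac12,\qquad\big\langle e^{G^*+\delta_\mu Y}\big\rangle_{\le\sigma}\le C_\mu .
\]
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:cycle} and the gains of Lemma~\ref{lem:gains}. We choose first $N$, then $\Lambda$, and then $\delta_\mu$.

\emph{Paths without an alarm.} Put $x=x_k$, and note that $y_0=0$. The reference trajectory $z_i^\circ=(x_i^\circ,K_\theta x_i^\circ)$ satisfies $N_\theta z_i^\circ=0$ and $x^\circ_{i+1}=F_\theta z_i^\circ$. So the right side of \eqref{eq:square} with $P=P_\theta$ is the same for $(z_{k+i},x_{k+i+1})$ as for $(\zeta_i,y_{i+1})$. Summing over $i$ gives
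\[
\sum_{i<s}g_\theta(z_{k+i},x_{k+i+1})=|x|^2_{P_\theta}-|x_{k+s}|^2_{P_\theta}+|y_s|^2_{P_\theta}+\sum_{i<s}g_\theta(\zeta_i,y_{i+1}).
\]
At the end of the cycle $|y_s|\le b$. Since $\theta\in\Theta$, \eqref{eq:margin} bounds the right side by $|x|^2_{P_\theta}+C-4a\sum_{i\le s}|\zeta_i|^2$.

We have $|x_i^\circ|\le b$ for $i>s_0$, where $s_0\le C\log(2+|x|)$. Hence $|y_i|>b$ for $s_0<i<s$. By \eqref{eq:avg}, $\bar f\ge0$ and \eqref{eq:count}, integration over the second phase contributes at most
\[
C(2+|x|)^C\exp\big(\tfrac\gamma2|x|^2_{P_\theta}\big)\le C_3\exp\big(\tfrac\gamma2|x|^2_{P^0}\big).
\]
Here we used $P^0\succ P_\theta$. The constant $C_3$ does not depend on $k$, the gains or $\Lambda$.

Now extend the integral over the first phase to all $x_1,\dots,x_k$, with the linear gains in force throughout. Integrating backwards with \eqref{eq:square} and \eqref{eq:avg} bounds the contribution of these paths to $\langle e^{\int Gd\mu}\rangle_\sigma$ by
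\[
C_3\exp\Big(\frac\gamma2|x_0|^2_{P^k}+\gamma\sum_{j<k}\big(\ell(P^j)-\bar f\big)\Big)\le C_3\exp\big(2\gamma b^2\|P^0\|-\gamma N\big).
\]
Choose $N$ so that this is at most $1/4$. This fixes $k$ and the gains.

\emph{Paths with an alarm.} Here $\sum_{i<\tau}|z_i|^2\le C\Lambda^{-2}|x_\tau|^2$, with $C$ independent of $\Lambda$. For large $\Lambda$ and all $\theta'\in\Theta$, Young's inequality gives
\[
\sum_{i<\tau}g_{\theta'}(z_i,x_{i+1})\le C\sum_{i<\tau}|z_i|^2-(\gamma^{-1}-a)|x_\tau|^2\le-(\gamma^{-1}-2a)|x_\tau|^2 .
\]
Adding \eqref{eq:margin} with $y_0=x_\tau$, we obtain $G^*_{\tau+s}\le-\gamma a\sum_{i\le s}|\zeta_i|^2$. The range of $x_1,\dots,x_{\tau-1}$ has volume polynomial in $\Lambda$. The integral over $|y_0|>\Lambda$ is $O(e^{-c\Lambda^2})$, and \eqref{eq:count} with $s_0=0$ bounds the rest. So for large $\Lambda$ these paths contribute at most $1/4$ to $\langle e^{G^*}\rangle_\sigma$. This fixes $\Lambda$ and proves the first claim.

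\emph{The second claim.} Before an alarm, and through time $k$ if there is none, the path stays in a bounded set. These times contribute a finite amount. In the second phase without an alarm, $\sum_i|z_i^\circ|^2\le C$, and for all $\theta'\in\Theta$,
\[
g_{\theta'}(z_{k+i},x_{k+i+1})\le g_{\theta'}(\zeta_i,y_{i+1})+a(|\zeta_i|^2+|y_{i+1}|^2)+C(|z_i^\circ|^2+|x^\circ_{i+1}|^2).
\]
Combine this with \eqref{eq:margin} and the previous paragraph. With or without an alarm,
\[
G^*_{\tau+s}\le C-\gamma a\sum_{i\le s}|\zeta_i|^2,\qquad Y_{\tau+s}\le C+s+C\sum_{i\le s}|\zeta_i|^2 .
\]
For small $\delta_\mu$, the integrand is therefore at most $C2^s\exp(-\frac{\gamma a}2\sum_{i\le s}|y_i|^2)$. Since $s_0$ is now bounded, \eqref{eq:count} completes the proof.
\end{proof}

\subsection{Regret Analysis of Algorithm~\ref{alg2}}

For a probability measure $\nu$ on $\Theta$ and $\eta>0$, let
\[
\Psi_t^{\nu}=\frac1\eta\log\int e^{\eta G_t}d\nu+\eta Y_t\ \le\ G_t^*+\eta Y_t .
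\]
Consider the cycle of type $\mu$ from Lemma~\ref{lem:cycle}. Suppose that $\eta\le r\le\delta_\mu/2$ and that $\nu$ is within $r$ of $\mu$ in the Wasserstein-1 distance. Hoeffding's lemma, the Lipschitz bound on $G_t$, and $Y_t\ge1$ give $\Psi_t^\nu\le\int G_t\,d\mu+CrY_t^2$. Since $e^p-e^q\le e^p(p-q)_+$,
\[
\langle e^{\Psi^\nu}\rangle_\sigma\le\tfrac12+Cr\big\langle Y^2e^{G^*+\delta_\mu Y/2}\big\rangle_{\le\sigma}.
\]
By Lemma~\ref{lem:cycle}, we can choose $r=r_\mu>0$ so that, for all such $\nu$ and $\eta$ and all $|x_0|\le2b$,
\begin{equation}\label{eq:contract}
\langle e^{\Psi^\nu}\rangle_\sigma\le\tfrac34,\qquad\langle e^{\Psi^\nu}\rangle_{\le\sigma}\le C_\mu .
\end{equation}

The space of probability measures on $\Theta$ is compact, so finitely many of these balls cover it. Let $\mu_1,\dots,\mu_p$ be their centers, and let $\eta=\min_ir_{\mu_i}$. Let $\Theta'$ be a finite net so fine that $G_t^*\le\max_{\Theta'}G_t+\eta Y_t$ on all paths. These are the inputs of Algorithm~\ref{alg2}.

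Let $\Psi_t$ denote $\Psi_t^\nu$ for the uniform measure on $\Theta'$, computed along the whole trajectory from time $0$. The weights in Algorithm~\ref{alg2} are proportional to $e^{\eta G_t}$. So the increment of $\Psi$ during a cycle is exactly $\Psi^\nu$, computed along that cycle, with $\nu$ the weights at its start. Split the paths according to the number $j$ of cycles completed strictly before $T$. Tonelli's theorem and \eqref{eq:contract} give
\[
\int e^{\Psi_T}dm_T\le\sum_{j\ge0}(3/4)^j\max_iC_{\mu_i}=4\max_iC_{\mu_i}.
\]
For every $\theta'\in\Theta$ we have $G_T(\theta')\le\Psi_T+\eta^{-1}\log|\Theta'|$. By \eqref{eq:integral},
\[
e^{\gamma(J_T^\pi(\theta')-Tf(\theta'))}=\int e^{G_T(\theta')}dm_T\le4|\Theta'|^{1/\eta}\max_iC_{\mu_i}.
\]
With Lemma~\ref{lem:ric}, this gives $\Reg_T(\pi)\le(\rho+\varepsilon)T+C_\varepsilon$. Theorem~\ref{thm:exact} follows.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

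Apply Lemmas~\ref{lem:ric} and~\ref{lem:expand} on a fixed small ball around $\theta^\circ$, so that all constants are uniform in small $r$ and $\gamma$. At $\theta^\circ$ and $\gamma=0$ we have $L\Sigma^\circ L^\top=\Sigma^\circ-I$. So on the ball of radius $r$,
\[
\Omega_\theta=P^\circ(\Sigma^\circ-I)P^\circ+O(r+\gamma).
\]

For the lower bound, let $\theta=\theta^\circ$. Let $e$ be a top unit eigenvector of $\Omega_\theta$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Take $\mu$ uniform on the $2m$ points $\theta\pm\sqrt{m\gamma}\,ee_i^\top S_\theta^{1/2}N_\theta$, which lie in the ball for small $\gamma$. Then $V_\mu=\gamma H_\theta(P_\theta)$, so $(\mu,P_\theta)$ is feasible. Lemma~\ref{lem:expand} gives $\rho\ge\frac12m\gamma\|\Omega_\theta\|-O(\gamma^{3/2})$.

For the upper bound, let $(\mu,P)$ be a maximizer, and put $\theta=\theta_\mu$ and $D=P_\theta-P$. Then
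\[
V_\mu\preceq\gamma\big(N_\theta^\top S_\theta N_\theta+\diag(D,0)\big),\qquad
\ell(P)\le\lambda(\theta)-\frac{\log(1+\gamma\|D\|)}{2\gamma},
\]
and $\int\lambda\,d\mu\ge\lambda(\theta)-C\tr V_\mu$ by Taylor's theorem. Since $\tr V_\mu$ is bounded,
\[
0\le\rho\le C\gamma+C\min(\gamma\|D\|,1)-\frac{\log(1+\gamma\|D\|)}{2\gamma}.
\]
For small $\gamma$ this forces $\|D\|\le C\gamma$.

Write $\theta'-\theta=\Delta N_\theta+[\Delta'\ \ 0]$. Evaluating the bound on $V_\mu$ at the vectors $(0,u)$ and $(x,K_\theta x)$ gives $\int\Delta^\top\Delta\,d\mu\preceq\gamma S_\theta$ and $\int\|\Delta'\|^2d\mu\le C\gamma^2$. A second-order expansion of $\lambda$, Lemma~\ref{lem:expand} and the Cauchy--Schwarz inequality now yield
\begin{align*}
\rho\le\lambda(\theta)-\int\lambda\,d\mu&=\frac12\int\tr(S_\theta^{-1}\Delta^\top\Omega_\theta\Delta)\,d\mu+O(\gamma^{3/2}+r\gamma)\\
&\le\frac{m\gamma}2\|\Omega_\theta\|+O(\gamma^{3/2}+r\gamma).
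\end{align*}
Divide by $\gamma$, and let $\gamma\to0$ and then $r\to0$.\qed

\end{document}
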